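# The limits of exact penalty in concave programming with several equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Le Thi, Pham Dinh and Ngai proved an exact penalty theorem for minimizing a continuous concave function over a polytope subject to one continuous concave equation. We determine what remains of it for $m\ge2$ such equations in $n$ variables, when a null set of right-hand sides may be discarded. The best exponent $\gamma\le1$ that can be placed on the residual is $1$ for $n\le m+1$, $2/3$ for $n=m+2$, and $2/5$ for two equations in five variables. In all other cases, any prescribed nondecreasing penalty tending to zero with the residual is inexact, for some program, at almost every right-hand side in an open set. For two equations this collapse comes from the behaviour of concave functions at the boundary of the polytope: for Lipschitz data the best exponent is $2/(n-1)$ for all $n\ge3$.

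**Keywords** Concave programming · DC programming · Exact penalty · Calmness · Morse–Sard theorem

**Mathematics Subject Classification** 49J52 · 90C26 · 90C31 · 26B25

## 1 Introduction

This paper is about the family of programs

$$\alpha(c):=\min\{f(x):\ x\in K,\ g_i(x)=c_i\ \ (i=1,\dots,m)\}.\qquad (P_c)$$

Throughout, $K\subset\mathbb R^n$ is a nonempty polytope, and $f,g_1,\dots,g_m$ are finite, concave and continuous relative to $K$. They need not be Lipschitz. Put $G=(g_1,\dots,g_m)$ and $p_c(x)=\sum_i|g_i(x)-c_i|$.

A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0+)=0$. It is *exact at* $c\in G(K)$ if, for all large $\tau$, the problem

$$\inf\{f(x)+\tau\varphi(p_c(x)):\ x\in K\}\tag{1}$$

has the optimal value and the solutions of $(P_c)$.

Extending [10], Le Thi, Pham Dinh and Ngai [11, Theorem 1] showed that for $m=1$ the gauge $\varphi(t)=t$ is exact at every $c$, provided the convex constraint $G(x)\ge c$ is retained in (1). Retaining it can only help. Our counterexamples retain it, and our positive results do not need it.

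For two equations, some right-hand sides must be excluded. On $[0,1]\times[-1,1]$ take $f=-x_1$, $g_1=x_2$ and $g_2=x_2-e^{-2/x_1}$. The points $(x_1,e^{-2/x_1})$ show that no power $t^\gamma$ is exact at $c=0$. We therefore ask which gauges are exact at *almost every* $c$.

Exactness of $\varphi(t)=t$ amounts to calmness, which holds for a dense set of right-hand sides [3], and almost everywhere when all the constraints are inequalities [4, Sect. 6.4]. For equations, almost-everywhere regularity follows from Sard-type theorems when the data are sufficiently smooth or definable (see [2,17]). For subanalytic data some power of the residual is exact [12]. Concave functions need satisfy none of these hypotheses. For DC functions (differences of convex functions), Sard's theorem holds in the plane [14], with a partial extension to dimension three [15].

We show that the best exponent $\gamma\le1$ for which $t^\gamma$ is exact almost everywhere, for all data as above, is

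$$\gamma^*(n,m)=\begin{cases}1&\text{if } m=1\text{ or } n\le m+1,\\ 2/3&\text{if } m\ge2\text{ and } n=m+2,\\ 2/5&\text{if } m=2\text{ and } n=5,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

The value $0$ means that every gauge, however slowly it tends to zero, fails for some program at almost every $c$ in an open set. In particular, the theorem of [11] has no analogue for two equations in six variables, even at a random right-hand side.

Our examples start from nested cubes in the manner of Whitney [18] and Kaufman [9]. The main step is to place many wells of the objective near a face of codimension one or two. The logarithmic boxes used for this are familiar from cap coverings of polytopes [1]. The matching positive results use Minty's parametrization [13], Hiriart-Urruty's regularization of DC functions [8], and a form of total persistence (compare [5,19] for Lipschitz and smooth functions).

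Section 2 contains the counterexamples. Section 3 proves a Morse–Sard theorem for concave systems and reduces them locally to one equation. Section 4 derives the exact penalty results and their DC counterpart. "Null" refers to Lebesgue measure, and $\|\cdot\|$ is the Euclidean norm.

## 2 Failure of exact penalty in concave programming

We say that the data *defeat* $\varphi$ if there is a nonempty open set $\Omega\subset G(K)$ such that, for almost every $c\in\Omega$ and every $\tau>0$,

$$\inf\{f(x)+\tau\varphi(p_c(x)):\ x\in K,\ G(x)\ge c\}<\alpha(c).$$

**Theorem 1** *Let $m\ge2$. In each of the following cases there are continuous concave data on a box in $\mathbb R^n$ with the stated property.*

(a) *If $n\ge m+2$: the data are $C^2$ and defeat $t^\gamma$ for all $\gamma>2/(n-m+1)$.*

(b) *If $n\ge m+3$: the data defeat $t^\gamma$ for all $\gamma>2/5$.*

(c) *If $n\ge m+4$ and a gauge $\varphi$ is given: the data defeat $\varphi$.*

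(d) *If $m\ge3$, $n\ge m+3$ and a gauge $\varphi$ is given: the data are $C^2$ and defeat $\varphi$.*

All four examples use the same reduction.

**Lemma 1** *Let $Y=[0,1]^N$ and $q\in\{1,2\}$. Let $u,\ell:Y\to\mathbb R$ and $\psi=(\psi^1,\dots,\psi^q):Y\to\mathbb R^q$ be continuous, with $u$, $u-\ell$ and all $u-\psi^i$ convex. Let $\eta_j,\delta_j>0$ with $\delta_j\to0$. Suppose that*

(i) *$\psi(\{\ell\ne0\})$ is null;*

(ii) *for each $j$, every point of $[0,1]^q$ is within $\delta_j$ of $\psi(\{\ell=-\eta_j\})$ in the maximum norm.*

*If $m>q$ and $n\ge N+m-q$, then there are continuous concave data on a box that defeat every gauge satisfying*

$$(\delta_j+\varphi(5\delta_j))/\eta_j\to0.\tag{3}$$

*They are $C^2$ if $u,\ell,\psi$ are.*

*Proof* Let $K=Y\times[-T,T]\times[0,1]^{n-N-1}$, with $T=\max|u|+2$ and coordinates $(y,t,z)$. Define the concave functions

$$f=t-u+\ell,\qquad g_1=t-u,\qquad g_{1+i}=t-u+\psi^i\quad(1\le i\le q),\tag{4}$$

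and let $g_{q+1+i}=z_i$ for the remaining indices. Let $\Omega$ be the set where $c_1$, the differences $b_i=c_{1+i}-c_1$ $(i\le q)$, and the remaining coordinates of $c$ lie in $(0,1)$.

By (ii) and compactness, $\psi(Y)\supset[0,1]^q$, so $\Omega\subset G(K)$. By (i), $\alpha(c)=c_1$ for almost every $c\in\Omega$.

Given such a $c$ and a large $j$, choose $y$ with $\ell(y)=-\eta_j$ and $\|\psi(y)-b\|_\infty\le\delta_j$. Put $t=u(y)+c_1+\delta_j$, and let $z$ satisfy the linear equations. At this point $G\ge c$ and $p_c\le5\delta_j$. The penalized objective is at most $c_1-\eta_j+\delta_j+\tau\varphi(5\delta_j)$, which is below $c_1$ for large $j$. □

### 2.1 Nested cubes

Fix $d\ge3$. In this section $C$ denotes constants independent of $j$ and of the integers $L_j$ chosen below. Set

$$r_j=\frac{2^{-j}}{j+1},\qquad \rho_j=\frac{r_{j-1}-2r_j}{5}=\frac{2^{1-j}}{5j(j+1)},\qquad \eta_j=\frac{\rho_j^2}{j^2}\asymp4^{-j}j^{-6}.$$

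We define cubes $Q_w$ of side $r_{|w|}$, indexed by words $w$ in the alphabet $\{0,\dots,2^d-1\}$. Start with $Q_\emptyset=[0,1]^d$. If $|w|=j-1$, cut each edge of $Q_w$ into pieces of lengths $r_j+2\rho_j$, $\rho_j$, $r_j+2\rho_j$. This gives a central cube $R_w=y_w+[0,\rho_j]^d$ and $2^d$ corner cubes.

Let $Q_{wi}$ be concentric with the $i$th corner cube. Choose a smooth function $\beta_{wi}$ with values in $[0,1]$, equal to $1$ on $Q_{wi}$, supported in the interior of that corner cube, and with $C^2$ norm at most $C\rho_j^{-2}$. The cubes $R_w$ are pairwise disjoint.

Given an integer $M>4$ and a map $\lambda$ from the alphabet onto $\{0,\dots,M-1\}^q$, put

$$\psi_0=\sum_{j\ge1}M^{-j}\sum_{|w|=j}\lambda(w_j)\beta_w.\tag{5}$$

The series converges in $C^2$, because $\sum_jM^{-j}\rho_j^{-2}<\infty$. On $R_w$ it has the constant value $b_w=\sum_{i\le|w|}M^{-i}\lambda(w_i)$. For $|w|=j$ these values fill the grid $M^{-j}\{0,\dots,M^j-1\}^q$.

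### 2.2 Two equations: wells near a face

*Proof of Theorem 1(a)–(c)* Take $q=1$, $M=2^d$, $\lambda(i)=i$, and $Y=[0,1]^d\times[0,1]^k$ with coordinates $(y,s)$. Put $\delta_j=M^{1-j}/L_j$, where the parameters are as follows.

| Case | $d$ | $k$ | $L_j$ |
|---|---|---|---|
| (a) | $n-m+1$ | $0$ | $1$ |
| (b) | $3$ | $1$ | $\lceil\rho_j^{-2}\rceil$ |
| (c) | $3$ | $2$ | a positive integer with $\varphi(5\delta_j)\le\eta_j/j$ |

Let $\sigma_j(s)=\log(s+e^{-L_j})$. This function is smooth on $[0,1]$, its range contains $[-L_j,0]$, and it satisfies $|\sigma_j|\le L_j$ and $\sigma_j''=-(\sigma_j')^2$.

For $|w|=j-1$ and $1\le l\le L_j$, define $\zeta_{w,l}:Y\to\mathbb R^{d+k}$ by keeping the first $d+k$ coordinates of

$$\big((y-y_w)/\rho_j,\ \ \sigma_j(s_1)+l,\ \ \sigma_j(s_2)+L_j+1-l\big).$$

The cells $D_{w,l}=\zeta_{w,l}^{-1}((0,1)^{d+k})$ are pairwise disjoint, and each is mapped onto $(0,1)^{d+k}$.

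Fix smooth functions $\vartheta,\Theta$ with compact support in $(0,1)^{d+k}$, such that $\vartheta=1$ at the centre and $\Theta=1$ on the support of $\vartheta$. Summing over $|w|=j-1$ and $l\le L_j$, put

$$\ell_j=-\eta_j\sum_{w,l}\vartheta\circ\zeta_{w,l},\qquad \psi_j=\sum_{w,l}l\delta_j\,\Theta\circ\zeta_{w,l}.$$

Since $l\delta_j\le M^{1-j}\le C\eta_j$, the series $\ell=\sum_{j\ge1}\ell_j$ and $\psi=\psi_0+\sum_{j\ge1}\psi_j$ converge uniformly.

Wherever $\ell\ne0$, the function $\psi$ takes one of the countably many values $b_w+l\delta_j$. On $\{\ell=-\eta_j\}$ it takes all the values $\delta_j,2\delta_j,\dots,1$. Thus (i) and (ii) of Lemma 1 hold.

It remains to construct $u$. For a direction $(v,e)\in\mathbb R^d\times\mathbb R^k$, write $h_i=\sigma_j'(s_i)e_i$. By the chain rule, the second derivatives of $\ell_j$ and $\psi_j$ in this direction are bounded in absolute value by

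$$C\eta_j\big(\rho_j^{-2}\|v\|^2+\|h\|^2\big)=Cj^{-2}\big(\|v\|^2+\rho_j^2\|h\|^2\big).\tag{6}$$

They vanish outside the cells with $|w|=j-1$. We now give smooth convex functions $U_j(s)$ such that $|U_j|\le1$ and, on these cells,

$$\rho_j^2\|h\|^2\le C\,U_j''(s)[e,e].\tag{7}$$

For $k=0$ take $U_j=0$. For $k=1$ take $U_j=-\sigma_j/L_j$. Then $U_j''[e,e]=h^2/L_j\ge\rho_j^2h^2/2$.

For $k=2$ let $\kappa(t)=1/(1+\exp(-t/4))$, so that $|\kappa''|\le\kappa'/4$, and take

$$U_j(s)=-\kappa\big(\sigma_j(s_1)+\sigma_j(s_2)+L_j+1\big).$$

Then

$$U_j''[e,e]=\kappa'\,(h_1^2+h_2^2)-\kappa''\,(h_1+h_2)^2\ge\tfrac12\kappa'\,\|h\|^2.$$

So $U_j$ is convex. On every cell with $|w|=j-1$ the argument of $\kappa$ lies in $(0,2)$, where $\kappa'\ge\kappa'(2)>0$. Hence (7) holds, however large $L_j$ is.

By (6) and (7), the function $Cj^{-2}(\|y\|^2+U_j)$ remains convex after subtracting $\ell_j$ or $\psi_j$. Since $\psi_0$ is $C^2$, the uniformly convergent series

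$$u=C\Big(\|y\|^2+\sum_{j\ge1}j^{-2}U_j(s)\Big)$$

meets the requirements of Lemma 1 for large $C$.

In case (a), all the series converge in $C^2$ and $\delta_j=2^{d(1-j)}$, so (3) holds for $t^\gamma$ whenever $\gamma>2/d$. In case (b), $\delta_j\le C\,2^{-5j}$, so it holds whenever $\gamma>2/5$. In case (c) it holds by the choice of $L_j$. □

*Remark 1* Up to logarithmic factors, the three $y$-variables carry $\eta^{-3/2}$ wells of depth $\eta$. Approaching a facet multiplies this number by $\eta^{-1}$. Near a face of codimension two, arbitrarily many wells fit along one hyperbola $s_1s_2=\text{const}$. This explains the sequence $2/3$, $2/5$, $0$.

### 2.3 Three equations

*Proof of Theorem 1(d)* Take $Y=[0,1]^5$, $d=5$, $q=2$ and $M=5$. The map $\lambda$ exists because $25\le32$.

Let $\Psi_L$ be the $L$th partial sum of (5), extended by zero. Its $C^2$ norm is bounded independently of $L$. At any point, at most one $\beta_w$ has a value outside $\{0,1\}$. Hence the range of $\Psi_L$ lies in finitely many segments. It contains the grid $5^{-L}\{0,\dots,5^L-1\}^2$.

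Let $\vartheta$ be smooth, compactly supported in $(0,1)^5$, and equal to $1$ on $[1/3,2/3]^5$. For $|w|=j-1$ write $\zeta_w(y)=(y-y_w)/\rho_j$, and put

$$\ell=-\sum_{j\ge1}\eta_j\sum_{|w|=j-1}\vartheta\circ\zeta_w,\qquad \psi=\psi_0+\sum_{j\ge1}5^{1-j}\sum_{|w|=j-1}\Psi_{L_j}(3\zeta_w-\mathbf 1).$$

Both series converge in $C^2$ for any choice of the $L_j$, so we may take $u=C\|y\|^2$. Condition (i) holds because $\ell$ vanishes outside the cubes $R_w$ and each $\psi(R_w)$ is null. Condition (ii) holds with $\delta_j=5^{1-j-L_j}$. Choose $L_j$ so that (3) holds, and apply Lemma 1. □

## 3 Regular points of concave equality systems

In this section $K$ has nonempty interior. For $x\in K$, let $F(x)$ be the face containing $x$ in its relative interior, and let $H(x)$ be its direction space. Near $x$, the set $K$ is the translate by $x$ of a polyhedral cone that contains $H(x)$ and depends only on $F(x)$.

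For a nonempty $I\subset\{1,\dots,m\}$, write $G_I=(g_i)_{i\in I}$. We call $x$ *$I$-regular* if there is a linear map $E:\mathbb R^I\to H(x)$ such that, for all $y\in K$ near $x$ and all small $s$,

$$\langle G_I(y+Es)-G_I(y),s\rangle\ge\|s\|^2,\tag{8}$$

$$G_I(y+Es)\ge G_I(y)\ \Longrightarrow\ \textstyle\sum_is_i\ge\|s\|/2.\tag{9}$$

When $I=\{1,\dots,m\}$ we simply say that $x$ is *regular*.

Let $D(x)\subset H(x)$ be the subspace of directions in which all the $g_i$ have two-sided derivatives at $x$. The directional derivative $G'(x;\cdot)$ is linear on $D(x)$. Denote its rank by $\operatorname{rk}x$.

**Lemma 2** (a) *If $g_1(x)<\max_{F(x)}g_1$, then $x$ is $\{1\}$-regular.*

(b) *If $\operatorname{rk}x=r\ge1$, then $x$ is $I$-regular for some $I$ with $|I|=r$.*

*Proof* (a) Choose $z\in\operatorname{ri}F(x)$ with $g_1(z)>g_1(x)$, and put $e=z-x$. For small $\varepsilon>0$ and $y\in K$ near $x$, the concave function $s\mapsto g_1(y+se)$ is defined on $[-\varepsilon,1]$. Its difference quotients in $[-\varepsilon,\varepsilon]$ are at least the quotient over $[\varepsilon,1]$, which exceeds $(g_1(z)-g_1(x))/2$ by continuity. Rescaling $e$ gives (8). For one equation, (8) implies (9).

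(b) Choose $I$ and $E:\mathbb R^I\to D(x)$ with $G_I'(x;Es)=2s$. As $y\to x$ in $K$, the concave functions $s\mapsto g_i(y+Es)$ converge on a fixed ball to a function that is differentiable at $0$. Their supergradients at points tending to $0$ therefore converge to its gradient [16, Theorem 24.5]. Thus

$$G_I(y+Es)-G_I(y)=2s+o(\|s\|)\quad\text{as }(y,s)\to(x,0).$$

This gives (8). If the left side is nonnegative, then $s_i\ge-o(\|s\|)$ for each $i$, which gives (9). □

### 3.1 A Morse–Sard theorem

The next lemma is of a classical kind (compare [7]). We include its proof.

**Lemma 3** *Let $Z\subset\mathbb R^e$, and let $\phi:Z\to\mathbb R^q$ satisfy $\|\phi(z)-\phi(z')\|\le k\|z-z'\|^2$ on $Z$. If $e\le2q$, then $\phi(Z)$ is null.*

*Proof* We may assume that $e=2q$ and that $Z$ is compact. Fix an integer $J$ and a grid of side $h$. Call a grid cube $Q$ *full* if each of its $J^e$ equal subcubes meets $Z$.

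In a full cube, any two points of $Z$ are joined by a chain in $Z$ with $O(J)$ steps of length $O(h/J)$. So $\phi(Z\cap Q)$ has diameter $O(h^2/J)$ and measure $O(J^{-q}h^e)$.

For any other cube meeting $Z$, this measure is $O(h^e)$. The total volume of these cubes is at most $J^e\operatorname{vol}\{0<d(\cdot,Z)\le\sqrt e\,h\}$, which tends to $0$ with $h$. Letting $h\to0$ and then $J\to\infty$ proves the lemma. □

**Proposition 1** *Let $F$ be a face of dimension $\nu$. If $0\le r<m$ and $\nu+r\le2m$, then $G(\{x\in\operatorname{ri}F:\operatorname{rk}x=r\})$ is null.*

*Proof* Identify the affine hull of $F$ with $\mathbb R^\nu$. By covering $\operatorname{ri}F$ with countably many small balls and extending from each, we may assume that the $g_i$ are concave and Lipschitz on $\mathbb R^\nu$. We may also assume $\nu\ge m$, since otherwise the whole image is null.

Put $u=-\sum_ig_i$ and $\Phi=G\circ(\mathrm{Id}+\partial u)^{-1}$. The map $\Phi$ is Lipschitz on $\mathbb R^\nu$. For $|I|=r$ and $k\in\mathbb N$, let $Z_{I,k}$ be the closed set of all $z$ such that

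$$\|\Phi(z')-\Phi(z)\|\le k\big(\|\Phi_I(z')-\Phi_I(z)\|+\|z'-z\|^2\big)\quad\text{for all }z'.\tag{10}$$

We first show that $\operatorname{rk}x=r$ implies $G(x)\in\Phi(Z_{I,k})$ for some $I,k$. Choose $a\in\operatorname{ri}\partial u(x)$, and write $a=\sum_ia_i$ with $a_i\in\partial(-g_i)(x)$. Let $\Lambda$ be the matrix with rows $-a_i$, and put

$$\Delta(y)=u(y)-u(x)-\langle a,y-x\rangle.$$

The linearization errors of the functions $-g_i$ are nonnegative and add up to $\Delta$. Hence

$$\|G(y)-G(x)-\Lambda(y-x)\|\le\Delta(y).$$

The direction space of $\partial u(x)$ is $D(x)^\perp$. Since $a$ is a relative interior point, $\Delta(y)\ge\varepsilon\,d(y-x,D(x))$ for some $\varepsilon>0$.

The matrix $\Lambda$ has rank $r$ on $D(x)$. So for some $I$ with $|I|=r$, we have $\|\Lambda v\|\le C(\|\Lambda_Iv\|+d(v,D(x)))$ for all $v$. These three estimates give

$$\|G(y)-G(x)\|\le C'\big(\|G_I(y)-G_I(x)\|+\Delta(y)\big).$$

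Put $z=x+a$. Any $z'$ can be written as $y+a'$ with $a'\in\partial u(y)$, and then

$$\Delta(y)\le\langle a'-a,y-x\rangle\le\|z'-z\|^2.$$

Thus (10) holds for $k\ge C'$, and $\Phi(z)=G(x)$.

We now show that the $\sigma$-compact set $\Phi(Z_{I,k})$ is null. Almost every fibre of the Lipschitz map $\Phi_I$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{\nu-r}$, together with an $\mathcal H^{\nu-r}$-null set [6, 3.2.15]. For $r=0$ the only fibre is $\mathbb R^\nu$.

On the intersection of a fibre with $Z_{I,k}$, (10) reads $\|\Phi(z')-\Phi(z)\|\le k\|z'-z\|^2$. Since $\nu-r\le2(m-r)$, Lemma 3 shows that the remaining coordinates of $\Phi$ send each Lipschitz piece of this intersection to a null subset of $\mathbb R^{m-r}$. They send the exceptional part to an $\mathcal H^{(\nu-r)/2}$-null set, which is also null. Fubini's theorem completes the proof. □

### 3.2 Eliminating regular equations

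**Lemma 4** *Let $x$ be $I$-regular. There are a polytope $P\subset\mathbb R^{n-|I|}$, an open set $O\subset\mathbb R^I$, a continuous map $\Xi:P\times O\to K$ and a constant $L$ such that:*

(i) *$G_I(\Xi(y,a))=a$, and the image of $\Xi$ is a neighbourhood of $x$ in $K$;*

(ii) *$f\circ\Xi$ and all $g_i\circ\Xi$ are $L$-Lipschitz in $a$;*

(iii) *for each $a$, $f(\Xi(\cdot,a))=A-B$ with $A,B$ continuous and convex on $P$.*

*If $x\in\operatorname{int}K$, or if the data are Lipschitz, $B$ can be taken Lipschitz. If $F(x)$ is a facet, one can take $P=Q\times[0,1]$ with $Q$ a cube, and $B$ Lipschitz in the variable of $Q$, uniformly in the last variable.*

*Proof* By (8), $E$ is injective. Fix a small $\varepsilon>0$. Let $P$ be a small polytopal neighbourhood of $x$ in $K\cap(x+(\operatorname{range}E)^\perp)$, and let $O$ be a small open ball about $G_I(x)$. Choose them so that $\|G_I(y)-a\|<\varepsilon$ on $P\times O$.

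By (8), $\langle G_I(y+Es)-a,s\rangle>0$ when $\|s\|=\varepsilon$. Brouwer's theorem gives a solution $s=\xi(y,a)$ of $G_I(y+Es)=a$ with $\|s\|\le\varepsilon$. By (8) it is unique and $1$-Lipschitz in $a$. Uniqueness and compactness make it continuous.

Put $\Xi(y,a)=y+E\xi(y,a)$. Every point of $K$ near $x$ has the form $y+Es$ with $y\in P$ and $s$ small, so (i) holds.

The functions $s\mapsto f(y+Es)$ and $s\mapsto g_i(y+Es)$ are concave and uniformly bounded on $\|s\|\le2\varepsilon$. They therefore have a common Lipschitz constant $L$ on $\|s\|\le\varepsilon$. This proves (ii).

Fix $a$ and omit it from the notation. Put $\ell=f\circ\Xi$ and $A=2L\sum_i\xi_i$. For a convex combination $y=\theta y_1+(1-\theta)y_2$ in $P$, let

$$s=\theta\xi(y_1)+(1-\theta)\xi(y_2)-\xi(y).$$

Concavity gives $G_I(\Xi(y)+Es)\ge a=G_I(\Xi(y))$, so $\sum_is_i\ge\|s\|/2$ by (9). Using also the concavity of $f$, we obtain

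$$\theta\ell(y_1)+(1-\theta)\ell(y_2)-\ell(y)\ \le\ L\|s\|\ \le\ \theta A(y_1)+(1-\theta)A(y_2)-A(y).$$

Hence $A$ and $B=A-\ell$ are convex.

If the data are Lipschitz, (8) shows that $\xi$ is Lipschitz in $y$, and so is $B$. If $x$ is interior, take $P$ to be a cube centred at $x$ and then halve it, since a bounded convex function is Lipschitz on the smaller cube. If $F(x)$ is a facet, take $P$ to be a box with one side on that facet, and halve it in the directions parallel to the facet. □

## 4 Exact penalty for almost every right-hand side

### 4.1 One equation with a DC objective

Let $\ell$ be continuous on a compact convex set $P\subset\mathbb R^d$, and put $T=\max_P\ell$. Call a finite family $(y_i,t_i)$ with $\ell(y_i)<t_i\le T$ *separated* if, for $i\ne j$, every path in $P$ from $y_i$ to $y_j$ has a point where $\ell\ge\min(t_i,t_j)$. Define

$$V_\mu(\ell)=\sup\sum_i(t_i-\ell(y_i))^\mu,$$

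where the supremum is over separated families. This quantity measures the depths of distinct wells of $\ell$.

**Lemma 5** *Suppose $\mu\ge1$ and $V_\mu(\ell)<\infty$. Let $\psi:P\to\mathbb R$ be continuous, and put $v(b)=\min\{\ell(y):\psi(y)=b\}$. For almost every $b\in\psi(P)$ there is $\tau$ such that $\ell+\tau|\psi-b|^{1/\mu}\ge v(b)$ on $P$.*

*Proof* Fix $\tau>0$. Consider the $b$ for which the inequality fails at some $y$ with $\psi(y)>b$. The interval $[b,\psi(y)]$ then has length less than $\tau^{-\mu}(v(b)-\ell(y))^\mu$. By Vitali's covering lemma, there are disjoint intervals $[b_i,\psi(y_i)]$ of this kind whose fivefold enlargements cover all such $b$.

If $b_i<b_j$, a path from $y_i$ to $y_j$ meets $\{\psi=b_j\}$, where $\ell\ge v(b_j)$. Thus every finite subfamily of the pairs $(y_i,v(b_i))$ is separated. The set under consideration therefore has outer measure at most $5\tau^{-\mu}V_\mu(\ell)$. The case $\psi(y)<b$ is symmetric. Let $\tau\to\infty$. □

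**Proposition 2** *Let $d\ge2$, and let $\ell=A-B$ with $A,B$ continuous and convex on $P$.*

(a) *If $B$ is Lipschitz, then $V_{d/2}(\ell)<\infty$.*

(b) *If $P=Q\times[0,1]$ with $Q\subset\mathbb R^{d-1}$ a cube, and $B$ is uniformly Lipschitz in the variable of $Q$, then $V_{(d+1)/2}(\ell)<\infty$.*

*Proof* Fix a separated family. Let $\omega$ be the volume of the unit ball of $\mathbb R^{d-1}$.

(a) Extend $B$ to a Lipschitz convex function by $B(y)=\min_{y'\in P}\{B(y')+L\|y-y'\|\}$, and put $A=+\infty$ off $P$. Let

$$\hat A(z)=\min_y\{A(y)+\tfrac12\|y-z\|^2\},$$

with minimizer $\pi(z)\in P$, and define $\hat B$ in the same way. The map $\pi$ is continuous. The function $\hat\ell=\hat A-\hat B$ is coercive and has a $2$-Lipschitz gradient. For $y\in P$,

$$\ell(y)\le A(y)+\tfrac12\|y-z\|^2-\hat B(z).\tag{11}$$

The right side is convex in $y$, with minimum $\hat\ell(z)$ at $\pi(z)$. In particular, $\ell\circ\pi\le\hat\ell$.

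Choose $z_i\in y_i+\partial B(y_i)$. Then (11) is an equality at $(y_i,z_i)$. Consequently $\hat\ell(z_i)\le\ell(y_i)$, and $\ell\le\ell(y_i)$ on the segment $[y_i,\pi(z_i)]$.

For $t\in(\ell(y_i),t_i)$, let $W_i(t)$ be the component of $\{\hat\ell<t\}$ containing $z_i$. For fixed $t$ these components are distinct. Otherwise, applying $\pi$ to a connecting path and adding the two segments would join $y_i$ to $y_j$ inside $\{\ell<t\}$.

Write $W=W_i(t)$ and $\delta=t-\min_W\hat\ell$, so that $\delta\ge t-\ell(y_i)$. At a minimizer $z^*\in W$ the gradient vanishes, and hence $\hat\ell(z)\le t-\delta+\|z-z^*\|^2$. Thus $W$ contains an open ball of radius $\sqrt\delta$. Since $W$ is bounded, projection onto a hyperplane gives

$$\mathcal H^{d-1}(\partial W)\ge\omega\delta^{(d-1)/2}.$$

Suppose $z\in\partial W$ and $e=\nabla\hat\ell(z)\ne0$. Then $z$ borders no other component. For $0<\theta\le1/2$ we have $\hat\ell(z-\theta e)\le t-\theta(1-\theta)\|e\|^2$, so these points lie in $W$. Taking $\theta=1/2$ gives $\|e\|\le2\sqrt\delta$.

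By the coarea formula, the critical points on almost every level set form an $\mathcal H^{d-1}$-null set. A second application, together with $d\ge2$, gives

$$\operatorname{vol}\{\hat\ell<T\}\ \ge\int_{-\infty}^T\int_{\{\hat\ell=t,\ \nabla\hat\ell\ne0\}}\frac{d\mathcal H^{d-1}}{\|\nabla\hat\ell\|}\,dt\ \ge\ \sum_i\int_{\ell(y_i)}^{t_i}\frac\omega2\,(t-\ell(y_i))^{d/2-1}dt.$$

The last sum is $(\omega/d)\sum_i(t_i-\ell(y_i))^{d/2}$, and the left side is finite and independent of the family.

(b) Carry out the same extension and regularization in the variable of $Q$ only. The resulting functions $\hat A(z,s)$ and $\hat B(z,s)$ are continuous and jointly convex on $\mathbb R^{d-1}\times[0,1]$. The minimizer $\pi(z,s)$ is continuous by uniqueness and compactness. The set $\{\hat\ell<T\}$ lies in $Z\times[0,1]$ for some ball $Z$.

As in (a), we obtain distinct components $W_i(t)$. Minimizing $\hat\ell$ over $W_i(t)$ shows that this component contains a horizontal $(d-1)$-dimensional open ball of radius $\sqrt{t-\ell(y_i)}$.

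Let $N(z,t)$ be the number of solutions $s$ of $\hat\ell(z,s)=t$. This is a Borel function, since each set $\{N\ge k\}$ is $\sigma$-compact. The segment $\{z\}\times[0,1]$ meets at most $N(z,t)+1$ components of $\{\hat\ell<t\}$. Therefore

$$\omega\sum_{i:\ \ell(y_i)<t<t_i}(t-\ell(y_i))^{(d-1)/2}\le\int_Z(N(z,t)+1)\,dz.\tag{12}$$

By Banach's indicatrix formula, $\int N(z,t)\,dt$ is the total variation of $\hat\ell(z,\cdot)$. A convex function on an interval has variation at most twice its oscillation, so this variation is bounded uniformly for $z\in Z$. Integrating (12) over $\min_P\ell<t<T$ proves (b). □

### 4.2 Concave and DC programs

**Theorem 2** *Let $f,g_1,\dots,g_m$ be continuous and concave on a polytope $K\subset\mathbb R^n$. Then $t^\gamma$ is exact at almost every $c\in G(K)$ in each of the following cases:*

(a) *$\gamma=1$, and $m=1$ or $n\le m+1$;*

(b) *$\gamma=2/3$, $m\ge2$ and $n=m+2$;*

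(c) *$\gamma=2/5$, $m=2$ and $n=5$;*

(d) *$\gamma=2/(n-1)$, $m=2$, $n\ge3$, and the data are Lipschitz on $K$.*

*Proof* Since $p_c$ is bounded, exactness for one exponent implies exactness for all smaller ones. Passing to the affine hull, we may therefore assume that $K$ has nonempty interior.

It suffices to show, for almost every $c$, that each feasible point has a neighbourhood in $K$ on which

$$f+\tau p_c^\gamma\ge\alpha(c)\quad\text{for some }\tau.\tag{13}$$

Indeed, finitely many such neighbourhoods cover the feasible set, and $p_c$ is bounded away from zero outside them. So (13) holds on $K$ for some $\tau$, and every larger parameter gives exactness.

At a regular feasible point, (13) follows from Lemma 4. For a nearby point $x'=\Xi(y,c')$ we have $f(x')\ge f(\Xi(y,c))-L\|c'-c\|\ge\alpha(c)-Lp_c(x')$.

Call a chart from Lemma 4 *admissible* if $|I|=m-1$ and there is $\mu\in[1,1/\gamma]$ such that $V_\mu(f(\Xi(\cdot,a)))<\infty$ for all $a\in O$. For almost every $c$, each feasible point is regular or has an admissible chart:

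- In case (a) with $m=1$, Lemma 2(a) gives regularity unless $c$ is one of the finitely many maxima of $g_1$ over faces.
- For any $m$, Proposition 1 and Lemma 2(b) give regularity on all faces of dimension at most $m+1$. This completes case (a).
- In case (b) only interior points remain. They have rank at least $m-1$ by Proposition 1. At rank $m-1$, Proposition 2(a) applies with $d=3$.
- In case (c) only the interior and the relative interiors of facets remain. These points are $\{1\}$-regular by Lemma 2(a). With $d=4$, Proposition 2 gives $\mu=2$ and $\mu=5/2$, respectively.
- In case (d) all feasible points are $\{1\}$-regular by Lemma 2(a), and Proposition 2(a) applies with $d=n-1$.

The points that have admissible charts are covered by the interiors, relative to $K$, of the images of countably many such charts. Fix one of them, with $I=\{1,\dots,m-1\}$ after renumbering. Write $c=(a,b)$, $\ell_a=f(\Xi(\cdot,a))$ and $\psi_a=g_m(\Xi(\cdot,a))$. Let $\mathcal B$ be the set of $c\in G(\Xi(P\times O))$ for which no integer $\tau$ satisfies

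$$\ell_a+\tau|\psi_a-b|^\gamma\ge\alpha(c)\quad\text{on }P.$$

The set $G(\Xi(P\times O))$ is $\sigma$-compact. Since $\alpha$ is lower semicontinuous, failure for a fixed $\tau$ is a relatively open condition. So $\mathcal B$ is Borel. Moreover, $\alpha(a,b)\le\min\{\ell_a:\psi_a=b\}$, so Lemma 5 shows that each section of $\mathcal B$ with $a$ fixed is null. Hence $\mathcal B$ is null.

For $c\in G(\Xi(P\times O))\setminus\mathcal B$ and $x'=\Xi(y,a')$, Lemma 4(ii) gives

$$f(x')\ge\ell_a(y)-Lp_c(x'),\qquad |\psi_a(y)-b|\le(1+L)p_c(x').$$

These inequalities imply (13) on the image of the chart. □

Theorems 1 and 2 together prove (2). They also show that $2/(n-1)$ is the best exponent for two equations with Lipschitz data when $n\ge3$.

**Corollary 1** *Consider the programs $\min\{\ell(y):y\in Y,\ \psi(y)=b\}$ with $q\ge1$ equations. Here $Y\subset\mathbb R^n$ is a polytope, and all data are differences of continuous convex functions on $Y$. The best exponent at almost every $b$, in the sense of (2), is $\gamma^*(n+1,q+1)$. For one DC equation it is $1$ if $n\le2$, $2/3$ if $n=3$, $2/5$ if $n=4$, and $0$ if $n\ge5$.*

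*Proof* Let $u$ be the sum of all the convex components, and form the concave program (4) on $Y\times[-T,T]$ with $T=\max|u|+2$. If $\gamma^*(n+1,q+1)>0$, Theorem 2 and Fubini's theorem give $a\in(0,1)$ such that exactness holds at $c=(a,a\mathbf 1+b)$ for almost every $b\in\psi(Y)$. Restricting to $t=u(y)+a$ gives exactness for the DC program.

Conversely, the pairs $(\ell,\psi)$ of Sect. 2 are DC. Their optimal value is $0$ for almost every right-hand side in the unit cube, while their penalized value is at most $-\eta_j+\tau\varphi(2\delta_j)$. Adding linear equations and unused variables as in Lemma 1 gives the required examples. □

## 5 Conclusion

For continuous concave data on a polytope, the exact penalty theorem of [11] extends to $m\ge2$ equations at almost every right-hand side precisely when $n\le m+1$. Fractional powers rescue it only for $n=m+2$ and for $(n,m)=(5,2)$, where the optimal exponents $2/3$ and $2/5$ are attained. In every remaining case no gauge works for the whole class, so a further hypothesis on the data is needed.
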